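# STM: Nonlinear Noise Reuse for Streaming Data Collection with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The correlated Gaussian mechanism (CGM) of Bao et al. collects, under local differential privacy, a stream whose items lie in a $d$-dimensional ball of unit diameter and move by at most $C<1/2$ per timestamp. By reusing a fraction of the previous noise, it lowers the squared error on long streams from $d\sigma^2$ to $4C(1-C)d\sigma^2$, where $\sigma$ is the noise scale of a single release. This paper asks whether the reuse should be linear. We first find the limits of Gaussian noise with arbitrary covariance. CGM is exactly optimal in this class when the privacy budget is renewed at each timestamp. Under one overall budget, the optimum on long streams is $2C\sqrt{1-C^2}\,d\sigma^2$ for $d\ge2$.

We then propose the *soft-threshold mechanism* (*STM*), which shortens the previous noise by a fixed length. STM is unbiased and has the privacy guarantee of CGM. On long streams with fixed $\sigma$ and $d\sigma^2\ge1$, its squared error is $O((Cd\sigma^2)^2)$, the square of CGM's up to a constant. If also $Cd\sigma^2\le1/2$, no mechanism with the same $(\epsilon,\delta)$, $\delta\le1/4$, has error of smaller order. Under per-timestamp budgets, STM moreover attains the optimal leading constant for the maximum error over the second half of $l$ timestamps. This optimum is $(8+o(1))C\sigma^2\ln l$, provided that $d$ and $\sigma$ are fixed, $Cl\to\infty$, and $8C\sigma^2\ln l\le1/2$.

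## 1 INTRODUCTION

Under local differential privacy (LDP), a user randomizes her data before sending it to an untrusted aggregator. When the data is a stream, such as daily app usage, every update consumes privacy budget. Bao et al. [1] showed that a public *differential bound* $C$ on the change between adjacent items reduces the resulting error. Their mechanism CGM perturbs the $i$-th item with the noise

$$\gamma_i=r_i\gamma_{i-1}+\text{fresh Gaussian noise},$$

which improves on independent noise by a factor of about $4C$. They also argue that reusing older noise brings no further gain [1, Appendix A.1].

That argument compares only linear combinations of earlier noise. A user, however, knows her earlier noise exactly and can apply any function to it. *Does a nonlinear rule for reusing noise extract more from the differential bound?* To our knowledge, this question has not been studied. We answer it in three steps.

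**Linear reuse cannot beat order $C$.** Under per-timestamp budgets, no Gaussian noise has smaller variance than CGM at any timestamp (Theorem 3.2). Under an overall budget, CGM loses a factor that tends to 2 as $C\to0$. We determine the long-stream optimum for $d\ge2$, and bound it within a factor of 2 for $d=1$ (Theorem 3.3).

**Nonlinear reuse achieves order $C^2$.** STM shortens $\gamma_{i-1}$ by $C$ before adding fresh noise. Its total noise is symmetric and independent of the data, but not Gaussian. Its long-run squared error is at most $64d(d+1)C^2\sigma^4+8(3d+1)C^2\sigma^2$ (Theorem 5.1). For fixed $d$ and $\sigma$, it therefore beats every Gaussian noise by a factor of order $1/C$ as $C\to0$.

**Other mechanisms cannot do much better.** On long streams with $d\sigma^2\ge1$ and $\delta\le1/4$, the optimal squared error among all mechanisms is $\Theta(\min\{Cd\sigma^2,1/2\}^2)$ (Theorem 5.2). Under per-timestamp budgets, and in the regime stated in the abstract, the maximum error of STM is optimal including its constant, in every fixed dimension (Theorem 5.3).

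STM helps only when $Cd\sigma^2$ is small. Up to a constant, this is the regime in which CGM estimates an individual stream better than the constant guess zero does.

Section 2 gives background. Section 3 states the problem and analyzes Gaussian noise. Section 4 presents STM, and Section 5 proves its guarantees and the lower bounds. Section 6 evaluates the bounds numerically. Section 7 discusses related work, and Section 8 concludes.

## 2 PRELIMINARIES

### 2.1 Local Differential Privacy

**Definition 2.1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-LDP* if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta$ for all inputs $x,x'$ and all measurable output sets $O$.

We write $\|\cdot\|$ for the $L_2$ norm and $\Phi$ for the standard normal distribution function. The projection onto the centered ball of radius $a$ is $\operatorname{clip}_a(g)=g\cdot\min\{1,a/\|g\|\}$, with $\operatorname{clip}_a(0)=0$.

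### 2.2 Gaussian Differential Privacy

Two distributions are *$\mu$-close* if, at every significance level, no test between them is more powerful than the best test between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We use the following standard facts.

**Lemma 2.2 ([2, 3]).**

(a) $\mathcal N(m,\Sigma)$ and $\mathcal N(m',\Sigma)$ are $\mu$-close if and only if $(m-m')^\top\Sigma^{-1}(m-m')\le\mu^2$.

(b) If the conditional laws of each of $W$ successive reports are $\mu$-close for every history, then the joint laws are $\mu\sqrt W$-close.

(c) For any test between $\mu$-close distributions, the average of its two error probabilities is at least $\Phi(-\mu/2)$.

(d) Suppose that

$$\delta=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).\tag{1}$$

A mechanism whose output laws are pairwise $\mu$-close is $(\epsilon,\delta)$-LDP. The converse holds if these laws are Gaussian with a common covariance.

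## 3 PROBLEM SETTING

### 3.1 Problem Definition

Fix $0<C<1/2$ and a length $l\ge2$. A stream $x=(x_1,\dots,x_l)$ in $\mathbb R^d$ is *valid* if $\|x_i\|\le1/2$ (the *range bound*) and $\|x_i-x_{i-1}\|\le C$ (the *differential bound*) for all $i$. A mechanism produces estimates $x_1^*,\dots,x_l^*$. As in [1], the objective is

$$\operatorname{MSE}(\mathcal M)=\sup_{x\text{ valid}}\ \frac1l\sum_{i=1}^l\mathbb E\|x_i^*-x_i\|^2 .$$

An *online* mechanism draws its $i$-th report from a distribution determined by $x_1,\dots,x_i$ and the earlier reports, and $x_i^*$ is a function of the first $i$ reports. Hidden internal state is covered by passing to conditional distributions.

Bao et al. discuss both a single budget and a budget that is renewed at each timestamp. We formalize both through the scale $\sigma$ that independent Gaussian noise would need.

**Definition 3.1.** A mechanism meets the *overall budget* if it is $(\epsilon,\delta)$-LDP on valid streams, where (1) holds with $\mu=\sqrt l/\sigma$. An online mechanism meets the *per-timestamp budget* if, for every $i$, every history of reports and any two valid streams, the two conditional laws of the $i$-th report are $(1/\sigma)$-close.

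By Lemma 2.2, the per-timestamp budget implies the overall one. CGM meets both. Since (1) gives $\delta\le\Phi(\mu/2-\epsilon/\mu)$, we have

$$\epsilon\le\frac{l}{2\sigma^2}+\frac{\sqrt{2l\ln(1/\delta)}}{\sigma}.\tag{2}$$

When we let $l\to\infty$, we keep $\sigma$ fixed, so $\epsilon$ grows with $l$, as it does under a renewed budget.

### 3.2 Gaussian Solutions

A *Gaussian noise mechanism* releases $x^*=x+\gamma$, where $\gamma\sim\mathcal N(0,\Sigma)$ on $\mathbb R^{ld}$ is independent of $x$. This class contains CGM and all its linear variants. Privacy forces $\Sigma$ to be nonsingular, since otherwise two valid streams would have outputs with disjoint supports. The differences of valid streams form the set

$$\mathcal U=\{u:\ \|u_j\|\le1,\ \|u_j-u_{j-1}\|\le2C\text{ for all }j\}.$$

**Theorem 3.2.** *Every Gaussian noise mechanism that meets the per-timestamp budget satisfies, for every $i$,*

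$$\mathbb E\|\gamma_i\|^2\ge\frac{4C-4C^2}{1-(1-2C)^{2i}}\,d\sigma^2 .$$

The right side equals the error of CGM [1, Theorem 5.1]. The argument in [1, Appendix A.1] treats nonnegative reuse ratios chosen one timestamp at a time, and is worked out for $i\le3$. Theorem 3.2 covers every covariance and every $i$.

*Proof.* Given the earlier reports, $x_j^*$ is Gaussian with a fixed covariance $\Lambda_j$. On two streams with difference $u$, its conditional means differ by a linear function $\psi_j(u)$ of $u_1,\dots,u_j$. The budget says that $\|\Lambda_j^{-1/2}\psi_j(u)\|\le1/\sigma$ for $u\in\mathcal U$. Let $\Sigma_i$ be the covariance of $(\gamma_1,\dots,\gamma_i)$. Factoring its density into conditional densities gives

$$u^\top\Sigma_i^{-1}u=\sum_{j\le i}\|\Lambda_j^{-1/2}\psi_j(u)\|^2 .$$

Put $q=1-2C$, fix a unit vector $w$, and take $u_j=q^{i-j}w$ for $j\le i$. For each $j\le i$, the rescaled prefix $q^{j-i}(u_1,\dots,u_j)$, continued as a constant, lies in $\mathcal U$. Hence the $j$-th summand is at most $q^{2(i-j)}/\sigma^2$. By the Cauchy–Schwarz inequality,

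$$1=\langle w,u_i\rangle^2\le\operatorname{var}\langle w,\gamma_i\rangle\cdot u^\top\Sigma_i^{-1}u\le\operatorname{var}\langle w,\gamma_i\rangle\cdot\frac{1-q^{2i}}{(1-q^2)\sigma^2}.\tag{3}$$

Sum over an orthonormal basis of vectors $w$. □

**Theorem 3.3.** *Let $V$ be the infimum of the MSE over Gaussian noise mechanisms that meet the overall budget. For $d\ge2$,*

$$2C\sqrt{1-C^2}\ \le\ \frac{V}{d\sigma^2}\ \le\ 2C\sqrt{1-C^2}+\frac1l .$$

*For $d=1$, the upper bound holds, and the lower bound holds with half the value.*

The proof is in Appendix A. The upper bound uses a constant reuse ratio and a sensitivity bound that telescopes over time. The lower bound uses a random walk on a circle.

**Discussion.** Gaussian noise also depends on the range bound. Suppose that this bound is imposed only on $x_1$. Then $u_j=2Cjw$ is a possible difference, and the argument for (3) gives $\mathbb E\|\gamma_i\|^2\ge4C^2d\sigma^2\,i$ under the per-timestamp budget. The error of STM will not grow in this way.

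## 4 SOFT-THRESHOLD MECHANISM

### 4.1 Rationale

Any rule for reusing noise can be written as

$$\gamma_i=\gamma_{i-1}-\text{correction}+\text{fresh noise}.$$

The correction keeps the noise from accumulating. It costs privacy because it is computed from $\gamma_{i-1}=x_{i-1}^*-x_{i-1}$, which depends on the data.

In CGM the correction is $(1-r_i)\gamma_{i-1}$. Since $x_{i-1}$ may lie anywhere in a set of diameter 1, its sensitivity is $1-r_i$. Its actual length, however, is only $(1-r_i)\|\gamma_{i-1}\|$. When the noise is small, the user thus pays for a much larger correction than she applies.

The correction $\operatorname{clip}_C(\gamma_{i-1})$ avoids this waste. Its sensitivity is $2C$, and it has its full length $C$ whenever $\|\gamma_{i-1}\|\ge C$. It is also an odd function of the noise, so it creates no bias.

### 4.2 Applying the Rule to a Stream

**Algorithm 1: STM for streaming data**

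> **Input:** items $x_1,x_2,\dots$, differential bound $C$, scale $\sigma$.
>
> 1. Draw independent $\xi_1,\xi_2,\dots\sim\mathcal N(0,I_d)$ as needed.
> 2. At timestamp 1, output $x_1^*=\operatorname{clip}_{1/2}(x_1)+\sigma\xi_1$.
> 3. At timestamp $i\ge2$, output
> $$x_i^*=x_{i-1}^*+\operatorname{clip}_C(x_i-x_{i-1})+\operatorname{clip}_C(x_{i-1}-x_{i-1}^*)+4C\sigma\,\xi_i .$$

Throughout, let

$$s=4C\sigma,\qquad b=\frac{s^2}{2C}=8C\sigma^2 .$$

If $\|x_1\|\le1/2$ and the differential bound holds, then the noise $\gamma_i=x_i^*-x_i$ satisfies

$$\gamma_1=\sigma\xi_1,\qquad\gamma_i=S(\gamma_{i-1})+s\xi_i,\qquad\text{where }S(g)=g-\operatorname{clip}_C(g).\tag{4}$$

The map $S$ is soft thresholding. The two clips in Line 3 are kept separate so that the data cancels from (4).

**Space and time complexity.** STM stores the previous item and the previous report. It takes $O(d)$ time per timestamp and does not need to know $l$.

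## 5 THEORETICAL ANALYSIS

### 5.1 Main Results

**Theorem 5.1.** *STM meets the per-timestamp budget, even on invalid streams. Suppose that $\|x_1\|\le1/2$ and the differential bound holds. Then the law of the noise does not depend on the stream, and:*

*(a) $\mathbb E\,x_i^*=x_i$ for every $i$.*

*(b) With $T=d\sigma^2+4d(d+1)\sigma^4+(d+2)^{3/2}\sigma^3/(3C)$,*

$$\frac1l\sum_{i=1}^l\mathbb E\|\gamma_i\|^2\le64d(d+1)C^2\sigma^4+8(3d+1)C^2\sigma^2+\frac Tl .$$

*(c) For each $\alpha\in(0,1)$ there is a constant $K=K(\alpha,d,\sigma)$, independent of $C$, such that for all $i$ and $t$,*

$$\Pr\big[\|\gamma_i\|>t\ \big|\ \gamma_1\big]\le Ke^{-(1-\alpha)t/b}\qquad\text{whenever }\|\gamma_1\|\le\alpha C(i-1)/2 .$$

For small $C$, the tail of CGM's noise in one coordinate has exponent about $t^2/b$. STM replaces $t^2$ by $t$, which is an improvement at every scale below the diameter of the data.

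**Theorem 5.2.** *Fix $d$, $\sigma$, $C$ and $0<\delta\le1/4$, with $d\sigma^2\ge1$, and put $\theta=\min\{Cd\sigma^2,1/2\}$. As $l\to\infty$, every mechanism that meets the overall budget, including biased and offline ones, has*

$$\operatorname{MSE}\ge\theta^2/1500-o(1).$$

*The better of STM and the constant output zero has $\operatorname{MSE}\le160\,\theta^2+o(1)$.*

For the maximum error we omit the start-up period and consider

$$E_l=\max_{l/2<i\le l}\|x_i^*-x_i\| .$$

**Theorem 5.3.** *Fix $d$, $\sigma$ and $\beta\in(0,1)$. Let $l\to\infty$, and let $C=C(l)$ satisfy $Cl\to\infty$ and $8C\sigma^2\ln l\le1/2$. Then, with probability tending to 1:*

*(a) STM has $E_l\le(1+\beta)\,8C\sigma^2\ln l$ on every valid stream;*

*(b) every online mechanism that meets the per-timestamp budget has $E_l\ge(1-\beta)\,8C\sigma^2\ln l$ on some valid stream, which is fixed in advance.*

The condition $8C\sigma^2\ln l\le1/2$ is needed in (b), because the constant output zero has $E_l\le1/2$.

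### 5.2 Proof of Theorem 5.1

**Proof of the privacy guarantee.** Fix the earlier reports. For $i\ge2$ and any input, $x_i^*$ is Gaussian with covariance $s^2I_d$, and its mean lies within distance $2C$ of $x_{i-1}^*$. The means for two inputs therefore differ by at most $4C=s/\sigma$. For $i=1$, the means differ by at most 1 and the scale is $\sigma$. Lemma 2.2(a) applies in both cases.

**Proof of (a).** The recursion (4) does not involve the stream, and all moments of $\gamma_i$ are finite. Since $S$ is odd, negating all the $\xi_j$ negates $\gamma_i$. Hence $\gamma_i$ is symmetric and has mean zero.

**Proof of (b).** Let $R_i=\|\gamma_i\|$ and $D_i=\|S(\gamma_i)\|=\max\{R_i-C,0\}$. Either $D_i=0$ or $R_i=D_i+C$, so

$$R_i\le D_i+C,\qquad D_i^2\le R_i^2-2CD_i,\qquad D_i^3\le R_i^3-3CD_i^2 .\tag{5}$$

For $i\ge2$, we claim that

$$\mathbb ER_i^2=\mathbb ED_{i-1}^2+ds^2,\tag{6}$$

$$\mathbb ER_i^3\le\mathbb ED_{i-1}^3+\tfrac32(d+1)s^2\,\mathbb ER_i .\tag{7}$$

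Equation (6) is immediate from (4). For (7), note that $\|g\|^3$ is twice continuously differentiable, with Laplacian $3(d+1)\|g\|$. For fixed $g$ and standard Gaussian $\xi$, the heat equation gives

$$\mathbb E\|g+s\xi\|^3=\|g\|^3+\tfrac32(d+1)\int_0^{s^2}\mathbb E\|g+\sqrt t\,\xi\|\,dt .$$

The integrand is nondecreasing in $t$ by Jensen's inequality. Bounding it by its value at $t=s^2$ and taking $g=S(\gamma_{i-1})$ proves (7).

Run (4) for one extra step, insert (5) into (6), and sum over $2\le i\le l+1$. The second moments telescope, leaving $2C\sum_{i\le l}\mathbb ED_i\le\mathbb ER_1^2+lds^2$. Therefore

$$\sum_{i\le l}\mathbb ER_i\le\frac{\mathbb ER_1^2}{2C}+l(db+C).$$

In the same way, insert (5) into (7) and sum over $2\le i\le l$ to get

$$\sum_{i<l}\mathbb ED_i^2\le\frac{\mathbb ER_1^3}{3C}+(d+1)b\sum_{i\le l}\mathbb ER_i .$$

Combining these two bounds with (6) yields

$$\sum_{i\le l}\mathbb ER_i^2\le l\big[(d+1)b(db+C)+ds^2\big]+\Big(1+\frac{(d+1)b}{2C}\Big)\mathbb ER_1^2+\frac{\mathbb ER_1^3}{3C}.$$

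Finally, substitute $b=8C\sigma^2$, $s=4C\sigma$, $\mathbb ER_1^2=d\sigma^2$, and $\mathbb ER_1^3\le(\mathbb ER_1^4)^{3/4}\le(d+2)^{3/2}\sigma^3$.

**Proof of (c).** Set

$$\lambda=\frac{1-\alpha}{b},\qquad L=\frac{2(db+2C)}{\alpha},\qquad\eta=\frac{\lambda s^2}{L}=\frac{2C(1-\alpha)}{L}.$$

Then $\eta+db/L\le\alpha/2$. Condition on $\gamma_{i-1}$, and let $g=S(\gamma_{i-1})$ and

$$M=\max\{\|g\|,L\}=\max\{R_{i-1},L+C\}-C .$$

By the inequality of arithmetic and geometric means,

$$R_i\le\frac M2+\frac{\|g+s\xi_i\|^2}{2M}\le M+\frac sM\langle g,\xi_i\rangle+\frac{s^2}{2L}\|\xi_i\|^2 .$$

For any vector $a$, we have $\mathbb E\,e^{\langle a,\xi\rangle+\eta\|\xi\|^2/2}=(1-\eta)^{-d/2}e^{\|a\|^2/(2(1-\eta))}$. Since $\|g\|\le M$, it follows that

$$\mathbb E\big[e^{\lambda R_i}\mid\gamma_{i-1}\big]\le\kappa\big(e^{\lambda R_{i-1}}+e^{\lambda(L+C)}\big),\qquad\ln\kappa=-\lambda C+\frac{\lambda^2s^2}{2(1-\eta)}-\frac d2\ln(1-\eta).$$

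Now use $\lambda^2s^2/2=\lambda C(1-\alpha)$, $-\ln(1-\eta)\le\eta/(1-\eta)$, and $d\eta/2=\lambda C\cdot db/L$. These give

$$\ln\kappa\le-\frac{\lambda C}{1-\eta}\Big(\alpha-\eta-\frac{db}L\Big)\le-\frac{\alpha\lambda C}2 .$$

Iterating, and using $\kappa/(1-\kappa)\le1/\ln(1/\kappa)$, we obtain

$$\mathbb E\big[e^{\lambda R_i}\mid\gamma_1\big]\le e^{\lambda(R_1-\alpha C(i-1)/2)}+\frac{2}{\alpha\lambda C}\,e^{\lambda(L+C)} .$$

The first term is at most 1 under the hypothesis on $\gamma_1$. The second depends only on $\alpha$, $d$ and $\sigma$, because $\lambda C=(1-\alpha)/(8\sigma^2)$ and $\lambda b=1-\alpha$. Markov's inequality completes the proof. □

### 5.3 Proof of Theorem 5.2

The constant output zero has error at most $1/4$. When $d\sigma^2\ge1$, Theorem 5.1(b) bounds the error of STM by $160(Cd\sigma^2)^2+T/l$. This proves the upper bound.

**A family of valid streams.** Let $W$ be an integer with $1\le W\le\min\{l/2,\,1/(2C)\}$. Cut the timestamps into $B=\lfloor l/(2W)\rfloor\ge l/(4W)$ consecutive blocks of length $2W$, followed by a remainder. Let $h_j=\min\{j,2W-j\}$ for $1\le j\le2W$, so that

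$$H:=\sum_jh_j^2=(2W^3+W)/3 .$$

Given vectors $v_1,\dots,v_B$ of norm at most 1, define the *tent stream* whose $j$-th item in block $k$ is $Ch_jv_k$, and whose remaining items are zero. Every tent stream is valid.

**The lower bound.** Let $m=dB$ and draw $z$ uniformly from $[-1,1]^m$. Let $x^z$ be the tent stream with $(v_1,\dots,v_B)=z/\sqrt d$. The map $z\mapsto x^z$ is linear and multiplies squared norms by $C^2H/d$. Extend it to $\mathbb R^m$, and let $x^{\hat z}$ be the orthogonal projection of $x^*$ onto its image. Then

$$\sum_i\|x_i^*-x_i^z\|^2\ge\frac{C^2H}d\,\|\hat z-z\|^2 .$$

Put $\tau^2=\frac2{\pi e}e^{-2(\epsilon+2)/m}$. A ball of radius $\tau\sqrt m$ in $\mathbb R^m$ has volume at most $(2\pi e\tau^2)^{m/2}=2^me^{-\epsilon-2}$. Comparing the input $x^z$ with the zero stream, we have for each $z$

$$\Pr_{x^z}\big[\|\hat z-z\|\le\tau\sqrt m\big]\le e^\epsilon\Pr_{0}\big[\|\hat z-z\|\le\tau\sqrt m\big]+\delta .$$

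Under the zero stream, $\hat z$ is independent of $z$. The average of the right side over $z$ is thus at most $e^{-2}+\delta<0.4$. Consequently, the error averaged over $z$ is at least

$$\frac{0.6}l\cdot\frac{C^2H}d\cdot m\tau^2\ \ge\ \frac{C^2W^2}{50}\,e^{-2(\epsilon+2)/m}.\tag{8}$$

Choose $W=\lfloor\min\{d\sigma^2,1/(2C)\}\rfloor$. Then $W\ge1$ and $CW\ge\theta/2$. By (2),

$$\frac{2(\epsilon+2)}m\le\frac{2W}{d\sigma^2}+o(1)\le2+o(1).$$

So (8) is at least $e^{-2}\theta^2/200-o(1)\ge\theta^2/1500-o(1)$. □

**Remark (population means).** Suppose that $n$ users with valid streams report independently, and the aggregator estimates their average stream. STM's errors are independent and centered, so its bound is divided by $n$. The lower bound is also divided by $n$. Indeed, if each user draws her stream from the prior above, the posterior is a product. The Bayes risk for the average is then $n^{-2}$ times the sum of the individual Bayes risks, each of which is at least (8). Under the hypotheses of Theorem 5.2 and $Cd\sigma^2\le1/2$, STM is therefore order-optimal for this task as well.

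### 5.4 Proof of Theorem 5.3

**Proof of (a).** Choose $\alpha$ with $(1-\alpha)(1+\beta)>1$. Theorem 5.1(c) and a union bound give

$$\Pr\big[E_l>(1+\beta)b\ln l\big]\le\Pr\big[\|\gamma_1\|>\alpha C(l/2-1)/2\big]+K\,l^{\,1-(1-\alpha)(1+\beta)} .$$

The first term tends to zero because $Cl\to\infty$, and the second by the choice of $\alpha$.

**Proof of (b).** Take $W=\lceil(1-\beta)8\sigma^2\ln l\rceil$. For large $l$,

$$(1-\beta)b\ln l\le CW\le b\ln l\le1/2 .$$

Fix a unit vector $w$, and consider the tent stream with $v_k=\pm w$, where the signs are independent and uniform. Say that block $k$ *fails* if the error at its $W$-th timestamp is at least $CW$. The item at that timestamp is $\pm CWw$. Hence, unless the block fails, the sign of $\langle x_i^*,w\rangle$ at that timestamp is the sign of $v_k$.

Condition on all signs and reports before block $k$. Since the mechanism is online, $v_k$ is still uniform. By Lemma 2.2(b), the laws of the next $W$ reports under its two values are $(\sqrt W/\sigma)$-close. By Lemma 2.2(c), block $k$ fails with conditional probability at least

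$$p_l=\Phi\Big(-\frac{\sqrt W}{2\sigma}\Big)=\exp\Big(-(1+o(1))\frac W{8\sigma^2}\Big)=l^{-(1-\beta)+o(1)} .$$

The conditioning determines which earlier blocks failed, and at least $l/(4W)-2$ blocks lie within $(l/2,l]$. The probability that none of these fails is therefore at most

$$(1-p_l)^{l/(4W)-2}\le\exp\big(-l^{\beta-o(1)}\big).$$

This bound holds on average over the signs, so it holds for some fixed choice of them. □

## 6 NUMERICAL COMPARISON

Table 1 evaluates the formulas above for $d=1$, $\sigma=2$ and $l\to\infty$. This scale corresponds to about $(2,10^{-5})$-LDP per timestamp. The entries are values of proved bounds. We have not run experiments on real data.

**Table 1: Long-run mean squared error (rounded)**

| Mechanism | Budget | $C=10^{-2}$ | $C=10^{-3}$ | $C=10^{-4}$ |
|---|---|---|---|---|
| Independent noise | per-timestamp | 4 | 4 | 4 |
| CGM | per-timestamp | 0.158 | 0.0160 | 0.00160 |
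| Theorem 3.3, upper bound | overall | 0.080 | 0.0080 | 0.00080 |
| Any Gaussian noise, lower bound | overall | 0.040 | 0.0040 | 0.00040 |
| STM, upper bound | per-timestamp | 0.218 | 0.0022 | 0.000022 |

At this privacy level, the bound for STM is below the error of CGM once $C<0.007$. The main experiments of [1] use normalized bounds $C\ge0.01$, where our bound shows no advantage for STM. STM is intended for long, finely sampled streams. Since $C$, $d$, $\sigma$ and $l$ are public, choosing between the mechanisms costs no privacy.

## 7 RELATED WORK

The problem and the idea of reusing noise under a differential bound are due to Bao et al. [1]. Other work on evolving data under LDP, such as [9, 12], assumes that values or their distributions change only a few times. In our setting, they may change at every timestamp.

Optimizing the covariance of Gaussian noise is the subject of the factorization literature [5, 11], and the trace inequality in Appendix A is its standard duality argument. Our contribution there is the exact solution for this domain, obtained from a persistent random walk [6]. Nikolov and Tang [11] show that Gaussian noise is nearly optimal for unbiased mean estimation at small privacy parameters. Wei et al. [15] show its asymptotic optimality among additive mechanisms for $L_2$ sensitivity in high dimension. Our separation is consistent with both results, since it uses a non-spherical domain and an overall budget that grows with $l$.

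Feeding back a clipped residual is a known device, and its closest form is Clip21 [10]. On a constant stream, STM is the Clip21 averaging recursion with Gaussian noise added, and [10] also studies a noisy variant for private optimization. Du et al. [4] feed accumulated perturbation errors into later inputs under $w$-event LDP, without exploiting a differential bound. Neither work addresses the optimal error under such a bound. What is new in STM is the separate clipping of increment and residual, which makes the noise data-independent and unbiased, together with the optimality results.

The use of feedback to correct a receiver's current error goes back to Schalkwijk and Kailath [14]. Sahai and Mitter [13] relate tracking errors to the reliability of recently transmitted bits, which is also the principle behind Theorem 5.3(b). The proof of Theorem 5.1(c) is a drift argument in the style of Hajek [7], and Section 5.3 uses a volume argument in the style of Hardt and Talwar [8].

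## 8 CONCLUSION

Under per-timestamp budgets, CGM is the best Gaussian noise for streams with a differential bound. Its linear dependence on $C$ is nevertheless a limitation of Gaussian noise. Soft thresholding gives quadratic dependence on long streams, with the same privacy guarantee and no bias. In the regimes of Theorems 5.2 and 5.3, it is optimal in order for squared error and optimal in the leading constant for maximum error.

Two constants remain open: the optimal one in Theorem 5.2, and the one for scalar Gaussian noise in Theorem 3.3. It would also be useful to shorten the start-up period of STM, for example with a decreasing threshold.

## A APPENDIX: PROOF OF THEOREM 3.3

By Lemma 2.2(a) and (d), Gaussian noise meets the overall budget exactly when

$$u^\top\Sigma^{-1}u\le l/\sigma^2\quad\text{for all }u\in\mathcal U .\tag{9}$$

Its MSE is $\operatorname{tr}\Sigma/l$. Define $\varphi\in(0,\pi/3)$ by $\sin(\varphi/2)=C$, and put $r=\cos\varphi/(1+\sin\varphi)\in(0,1)$. Then

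$$4C^2=2-2\cos\varphi,\qquad\cos\varphi=\frac{2r}{1+r^2},\qquad\sin\varphi=\frac{1-r^2}{1+r^2}=2C\sqrt{1-C^2}.$$

### A.1 Upper Bound

For a parameter $\nu>0$, let $\gamma_1\sim\mathcal N(0,\nu I_d)$ and $\gamma_j=r\gamma_{j-1}+\mathcal N(0,(1-r^2)\nu I_d)$. Every $\gamma_j$ has covariance $\nu I_d$, and

$$\nu\,u^\top\Sigma^{-1}u=\|u_1\|^2+\frac1{1-r^2}\sum_{j=2}^l\|u_j-ru_{j-1}\|^2 .$$

Substitute the identity

$$\|u_j-ru_{j-1}\|^2=(1-r)\|u_j\|^2-r(1-r)\|u_{j-1}\|^2+r\|u_j-u_{j-1}\|^2 .$$

The total coefficient of $\|u_j\|^2$ is $1/(1+r)$ for $j\in\{1,l\}$, and $(1-r)/(1+r)$ otherwise. All coefficients are positive, so for $u\in\mathcal U$,

$$\nu\,u^\top\Sigma^{-1}u\le1+(l-1)\frac{(1-r)^2+4C^2r}{1-r^2}=1+(l-1)\sin\varphi .$$

Thus $\nu=\sigma^2(\sin\varphi+1/l)$ satisfies (9).

### A.2 Lower Bound

Let $U$ be a random element of $\mathcal U$, and let $G=\mathbb E\,UU^\top$. Averaging (9) gives $\operatorname{tr}(\Sigma^{-1}G)\le l/\sigma^2$. By the Cauchy–Schwarz inequality for the trace,

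$$(\operatorname{tr}G^{1/2})^2\le\operatorname{tr}\Sigma\cdot\operatorname{tr}(\Sigma^{-1}G)\le\operatorname{tr}\Sigma\cdot l/\sigma^2 .\tag{10}$$

**Choice of $U$.** Let $\zeta_1,\zeta_2,\dots\in\{\pm1\}$ be a Markov chain with a uniform start, which repeats its last value with probability $p=1/(1+\sin\varphi)$. Let $\vartheta_1$ be an independent uniform angle, and set $\vartheta_{j+1}=\vartheta_j+\varphi\zeta_j$.

For $d\ge2$, take $U_j=O(\cos\vartheta_j,\sin\vartheta_j,0,\dots,0)^\top$, where $O$ is an independent uniformly random orthogonal matrix. For $d=1$, take $U_j=\cos\vartheta_j$. A chord of angle $\varphi$ has length $2C$, so $U\in\mathcal U$. In both cases,

$$G=\frac{A\otimes I_d}{\max\{d,2\}},\qquad A_{jk}=\rho_{|j-k|},\qquad\rho_k=\mathbb E\,e^{\mathrm i\varphi(\zeta_1+\dots+\zeta_k)},$$

and $\rho_k$ is real by symmetry.

**The spectrum of the walk.** Let $P$ be the transition matrix of the chain, and let $N=\operatorname{diag}(e^{\mathrm i\varphi},e^{-\mathrm i\varphi})P$. Then $\rho_k=\frac12\mathbf 1^\top N^k\mathbf 1$. The matrix $N$ has trace $2p\cos\varphi=2r$ and determinant $2p-1=r^2$, so $r$ is a double eigenvalue. Together with $\rho_0=1$ and $\rho_1=\cos\varphi$, this gives

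$$\rho_k=r^k(1+k\sin\varphi).$$

Let $F(\omega)=\sum_{k\in\mathbb Z}r^{|k|}e^{\mathrm ik\omega}$ be the Poisson kernel, which is positive and has mean 1 on the circle. For $k\ge0$,

$$\sum_{j\in\mathbb Z}r^{|j|}r^{|k-j|}=r^k\Big(k+\frac{1+r^2}{1-r^2}\Big)=\frac{\rho_k}{\sin\varphi}.$$

Hence $f(\omega):=\sum_{k\in\mathbb Z}\rho_{|k|}e^{\mathrm ik\omega}=\sin\varphi\cdot F(\omega)^2$.

**Bounding the trace.** Let $a^{(1)},\dots,a^{(l)}$ be orthonormal real eigenvectors of $A$, and put $g_k(\omega)=|\sum_ja_j^{(k)}e^{\mathrm ij\omega}|^2$. Each $g_k$ has mean 1, their sum is identically $l$, and the $k$-th eigenvalue of $A$ is the mean of $fg_k$. Jensen's inequality now gives

$$\operatorname{tr}A^{1/2}\ge\sum_{k=1}^l\frac1{2\pi}\int_0^{2\pi}\sqrt f\,g_k\,d\omega=l\sqrt{\sin\varphi}.$$

Substituting into (10) yields

$$\frac{\operatorname{tr}\Sigma}l\ge\frac{d^2}{\max\{d,2\}}\,\sigma^2\sin\varphi ,$$

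which is the claimed bound for both $d\ge2$ and $d=1$. □
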